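# The Min-Cut Is Not Enough: Lower Bounds for Stable Compressive Sensing by Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog network coding is meant to turn a network into a compressive sensing matrix, so that the cost of multicast depends on the sparsity of the sources and on the min-cut. We show that, on directed acyclic networks, this can fail for every real linear code, even with noiseless links. We consider $N$ sources whose samples are sparse in the standard basis. Every source has a path to every receiver, and every relay sends $T$ real numbers. Then $T=2k$ always suffices to determine exactly $k$-sparse data. In contrast, on some very large networks, stable recovery, recovery by $\ell_1$ minimization, and the restricted eigenvalue (RE) condition each require $T=\Omega(N/\log^{13}N)$, already for $k=1$. With one sample per source, this is the cost of forwarding everything, up to a polylogarithmic factor. For any fixed $\epsilon>0$, networks with $N^{O(\log N)}$ nodes force $T>N^{1-\epsilon}$. Finally, an explicit three-hop network with $O(N^{10/3})$ nodes forces $T=\Omega(kN^{1/18})$ for every block length $n\ge k$.

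## I. Introduction

The min-cut determines what can be multicast over a network [1], and random linear codes attain this limit even for correlated sources [2]. The decoders for correlated sources, however, are expensive. Compressive sensing [3], [4] suggests an alternative for sparse sources: let the relays form real linear combinations, and let each receiver solve a convex program.

Feizi and Médard [5], following [6], proposed a joint source-channel-network code of this kind. They consider $N$ sources with $n$ samples each, temporal sparsity $k_1$, spatial sparsity $k_2$, and a network delivering $m$ real numbers per use. At fixed noise and distortion levels, their scheme takes on the order of $k_1k_2\log n\log N/m$ uses. For sources that are sparse in the standard basis, this guarantee assumes that the transfer matrix of each receiver satisfies the RE condition. They give one family of topologies where the assumption can be met. Nabaee and Labeau [7] study the restricted isometry property for a single receiver, and find numerically that random networks behave much like Gaussian matrices. This leaves a basic question. If the min-cut is large enough, can the code always be chosen so that every receiver obtains a good sensing matrix?

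We show that it cannot, and that the worst-case loss is nearly the largest possible. On some networks, every linear code that compresses by more than a polylogarithmic factor makes half of the sources practically invisible to some receiver. No decoder can repair this. We give three constructions, which trade the strength of the bound against the size of the network. To our knowledge, the best earlier lower bound for stable recovery in this setting is the point-to-point bound $\Omega(k\log(N/k))$ [8], applied to the last link.

The obstruction is unavoidable overlap. A source that reaches a receiver along many paths arrives with a larger gain than a source that has only one path. A relay serving many receivers cannot compensate, because the same source is strong for some of them and weak for others. The main difficulty is to rule out cancellation among the paths. We also show how to reuse the same sources across layers, so that the imbalance grows exponentially with the depth.

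Double counting is a familiar problem in multipath aggregation [9]. The closest lower bounds concern sum-networks [10]–[12], where connectivity does not guarantee that all receivers can compute the sum of the sources at the min-cut rate. Those bounds are for a prescribed function. Here each receiver may obtain any matrix, and the corresponding algebraic problem is always solvable. Lecué and Mendelson [13] showed that certain heavy-tailed random matrices defeat $\ell_1$ recovery of 1-sparse vectors. In our networks, the topology forces such a failure for every choice of coefficients.

Section II recalls the recovery guarantees. Section III gives the model and the results, Section IV contains the proofs, and Section V concludes.

## II. Compressive Sensing Background

A receiver observes $Gx$, where $x\in\mathbb R^N$ is unknown. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors.

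**Definition 1.** We use three guarantees of order $k$.

- *$\ell_1$ recovery:* every $k$-sparse $x$ is the unique minimizer of $\|z\|_1$ subject to $Gz=Gx$.
- *The RE condition* [14]: for some $\gamma>0$ and $\alpha\ge1$, we have $\|Gz\|_2^2\ge\gamma\|z\|_2^2$ whenever $|S|\le k$ and $\|z_{S^c}\|_1\le\alpha\|z_S\|_1$.
- *Stable recovery with constant $C$:* some decoder $\Delta$, of any complexity, satisfies $\|x-\Delta(Gx)\|_1\le C\sigma_k(x)$ for all $x$.

A Gaussian matrix with $O(k\log(eN/k))$ rows has all three with high probability [3], [14], [15].

Suppose that a nonzero $k$-sparse $x$ and a vector $h$ satisfy

$$Gh=Gx,\qquad \|h\|_1\le\eta\|x\|_1, \tag{1}$$

with $\eta<1/2$. Then $\ell_1$ recovery fails. The nonzero kernel vector $x-h$ lies in the RE cone for $S=\operatorname{supp}x$, so the RE condition fails for every $\gamma>0$. A stable decoder must return $x$ on input $Gh$, so its constant is at least $1/\eta-1$. All our lower bounds establish (1).

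## III. Main Results

We first state three lemmas that do not involve networks. We then describe the model and give the lower bounds. An unmarked norm is Euclidean, and $[d]=\{1,\dots,d\}$.

### A. Background Results

Put $\phi(t)=\min(1,t^2)$. For $y\in\mathbb R^d$ and $R\subseteq[d]$, write $y^R=\sum_{a\in R}y_a$. Call a list $\mathcal F$ of nonempty subsets of $[d]$ *$(K,\kappa,\zeta)$-amplifying* if

$$\operatorname*{avg}_{a\in[d]}\phi(y_a)\le\kappa\operatorname*{avg}_{R\in\mathcal F}\phi(y^R/K)+\zeta\qquad\text{for all }y\in\mathbb R^d. \tag{2}$$

**Lemma 2 (Subset sums).**

(a) For $0<\zeta<1$ and $d=\lceil64\zeta^{-3}\rceil$, there is a $(2,1,\zeta)$-amplifying list of length $O(\zeta^{-5})$.

(b) For every $d$, the list of all nonempty subsets is $(\sqrt d,192,0)$-amplifying.

For a subspace $U\subseteq\mathbb R^N$, let $\mathcal J(U)$ be the family of sets $\{j:|u_j|>1\}$ with $u\in U$. The next lemma is a standard two-sample argument of Vapnik–Chervonenkis (VC) type [16].

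**Lemma 3 (Two samples).** Let $\dim U<r\le N$ and $p,p',\zeta\in(0,1]$. Split a fixed subset of $[N]$ into $X$ and $Y$, placing each element in $X$ independently with probability $p/(p+p')$. Except with probability $2(eN/r)^{2r}e^{-\zeta^2Npp'/3}$,

$$\left|\frac{|J\cap X|}{Np}-\frac{|J\cap Y|}{Np'}\right|\le\zeta\qquad\text{for all }J\in\mathcal J(U). \tag{3}$$

Moreover, only $2^{O(N^3)}$ different families $\mathcal J(U)$ occur.

The third lemma is a block version of the leverage-score reweighting of [17].

**Lemma 4 (Flattening).** Let $U\subseteq(\mathbb R^n)^N$ have dimension at most $r$, let $H\subseteq[N]$, and let $\lambda,\delta>0$. There are symmetric matrices $0\preceq M_j\preceq I_n$, $j\in H$, such that the form $Q(u)=\delta\|u\|^2+\sum_{j\in H}u_j^TM_ju_j$ satisfies

$$u_j^TM_ju_j\le\lambda Q(u)\quad(u\in U,\ j\in H),\qquad \sum_{j\in H}\operatorname{tr}(I-M_j)\le r/\lambda .$$

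Suppose a random set $Z\subseteq H$ contains each element with probability $\rho$, pairwise independently. Then, on a subspace of $U$ of expected codimension at most $4\lambda r/\rho$,

$$\Big|\frac1\rho\sum_{j\in Z}u_j^TM_ju_j-\sum_{j\in H}u_j^TM_ju_j\Big|\le\frac12Q(u). \tag{4}$$

### B. Problem Setup and Notation

A network is a directed acyclic graph with $N$ sources, some relays, and $l$ receivers. Source $j$ holds $x_j\in\mathbb R^n$, and $x=(x_1,\dots,x_N)$. Each source and each relay broadcasts $m$ real numbers per use to its out-neighbors. A code with $\mathcal C_{\rm use}$ uses has *length* $T=m\,\mathcal C_{\rm use}$. Each receiver hears one relay.

We call the network *connected* if every source has a path to every receiver. The min-cut between any nonempty set of sources and any receiver is then $m$. Replacing each relay by a single link converts our networks to the usual model with link capacities.

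In a *linear code*, every node applies an arbitrary real linear map to all that it hears. The maps may depend on the whole topology, and there is no noise or power constraint. This class contains every realization of the temporal, spatial and network coding steps of [5].

Let $V_v\subseteq(\mathbb R^n)^N$ be the row space of the map from $x$ to the output of relay $v$. The lower bounds use only three facts:

- $\dim V_v\le T$.
- $V_v$ is supported on the sources that reach $v$.
- If $v$ hears only the relays $v_1,\dots,v_d$, then $V_v\subseteq V_{v_1}+\dots+V_{v_d}$.

**Definition 5.** Source $j$ is *$\eta$-masked* at a receiver with transfer matrix $G$ if (1) holds for some $h$ and some nonzero $x$ supported on the samples of source $j$.

### C. Limits of Linear Network Coding

The following elementary benchmarks show what the min-cut does provide.

**Lemma 6.** In any connected network, for $2k\le Nn$:

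(a) a linear code of length $2k$ lets every receiver distinguish all $k$-sparse inputs;

(b) a linear code of length $O(lk\log(eNn/k))$ gives every receiver the guarantees of Definition 1;

(c) a nonlinear code of length $2k$ gives every receiver the $k$ largest entries of $x$.

Our first theorem shows that the dependence on $l$ in (b) cannot be removed. Write $e_j$ for the $j$-th coordinate vector.

**Theorem 7.** There are absolute constants $c,C>0$ such that the following holds for $n=1$ and all $1\le T\le N$. On some connected network with $N$ sources, every linear code of length at most $T$ has a receiver at which at least $N/2$ sources satisfy

$$\operatorname{dist}_2(e_j,\ker G)\le C\exp\big(-c(N/T)^{1/13}\big).$$

In particular, for each $A>0$ there is $c_A>0$ such that these sources are $N^{-A}$-masked when $N\ge2$ and $T\le c_AN/\log^{13}N$.

This network has at least exponentially many nodes. A slightly weaker bound holds on a network of quasi-polynomial size.

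**Theorem 8.** Fix $0<\epsilon<1$ and $A>0$, and let $n=1$. For all large $N$, there is a connected network with $N$ sources and $N^{O_{\epsilon,A}(\log N)}$ nodes with the following property. Every linear code of length $T\le N^{1-\epsilon}$ has a receiver at which at least $N^{1-\epsilon}$ sources are $N^{-A}$-masked.

These two bounds do not grow with $n$, so one might hope to amortize the loss over long blocks. The next theorem shows that a polynomial loss remains.

**Theorem 9.** Let $q$ be a sufficiently large prime power and $N=q^{18}$. There is an explicit connected three-hop network with $N$ sources and $O(N^{10/3})$ nodes such that the following holds for every $n\ge1$. Under any linear code of length $T\le qn$, at least half of the receivers have at least $N/2$ sources that are $\eta$-masked, where

$$\eta=220\sqrt{\frac{T}{qn}}.$$

*Remarks:*

- For $n=1$, length $N$ allows every relay to forward all the samples that reach it. Thus Theorem 7 determines the worst-case cost of each guarantee in Definition 1, for every $k\ge1$, up to a polylogarithmic factor.

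- Setting samples to zero turns a linear code into a linear code with a smaller $n$. Hence Theorem 9 gives $T=\Omega(kN^{1/18})$ for all $k\le n$. In the notation of [5], one active source with $k_1$ nonzero samples can require $\Omega(k_1N^{1/18}/m)$ uses, rather than $O(k_1\log n\log N/m)$. This does not contradict the theorem of [5]. It shows that its RE hypothesis can be impossible to satisfy.

- Assuming exact sparsity does not help once there is noise. For $n=1$, a masked source has $\|Ge_j\|\le\eta\max_i\|Ge_i\|$. If every unit spike reaches the receiver with energy at most $TP$, then spike $j$ arrives with energy at most $\eta^2TP$. Reliably detecting it in white Gaussian noise of variance $\sigma^2$ requires $P/\sigma^2=\Omega(1/(T\eta^2))$.

- By Lemma 6, the obstruction needs linearity, many receivers, and a guarantee stronger than injectivity on sparse vectors.

## IV. Proofs

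### A. Proof of Lemma 2

(a) Suppose that $r\ge\zeta d$ coordinates satisfy $|y_a|>1$. For a uniform subset $R$, the Erdős–Littlewood–Offord inequality [18] says that $y^R$ lies in any given closed interval of length one with probability at most $r^{-1/2}$. Therefore $\Pr(|y^R|\le2)\le4r^{-1/2}\le\zeta/2$. Excluding the empty set only decreases this probability.

The events $\{R:|y^R|>2\}$ are unions of two halfspaces, so they form a class of VC dimension $O(d)$. For such a class, some sample of size $O(d/\zeta^2)$ approximates all probabilities within $\zeta/2$ [19]. Let $\mathcal F$ be this sample. For every $y$,

$$\frac1d\,\#\{a:|y_a|>1\}\le\Pr_{R\in\mathcal F}(|y^R|>2)+\zeta ,$$

since the inequality is trivial when the left side is below $\zeta$. Apply it to $y/\sqrt\theta$ and use

$$\phi(t)=\int_0^1\mathbf 1\{|t|>\sqrt\theta\}\,d\theta . \tag{5}$$

(b) For uniform $R$, we have $2y^R=\sum_ay_a+\xi$, where $\xi=\sum_a\pm y_a$ has independent signs. Since $\mathbb E\xi^4\le3\|y\|^4$, the Paley–Zygmund inequality gives $\Pr(\xi^2\ge\|y\|^2/2)\ge1/12$. By the symmetry of $\xi$, it follows that $(y^R)^2\ge\|y\|^2/8$ with probability at least $1/24$. Hence

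$$192\,\mathbb E\,\phi(y^R/\sqrt d)\ge\min(1,\|y\|^2/d)\ge\operatorname*{avg}_a\phi(y_a).$$

Excluding the empty set only increases the expectation. ∎

### B. Proof of Lemma 3

The sets $\{j:u_j>1\}$ form a class of VC dimension at most $r$. Each member of $\mathcal J(U)$ is a union of two of them, so the Sauer–Shelah lemma gives $|\mathcal J(U)|\le(eN/r)^{2r}$.

For $j\in X\cup Y$, the variables $\mathbf 1_X(j)/p-\mathbf 1_Y(j)/p'$ are independent and centered. Their variance and absolute value are at most $1/(pp')$. By Bernstein's inequality, a fixed $J$ violates (3) with probability at most $2e^{-\zeta^2Npp'/3}$. A union bound gives the first claim.

For the second, write $U$ as the column span of an $N\times N$ matrix with rows $\Gamma_j$. Consider the matrix with rows $(\Gamma_j,1)$, $(\Gamma_j,-1)$ and $(0,1)$. The signs of its minors determine its oriented matroid, hence all sign vectors in its column span [20], and hence $\mathcal J(U)$. These minors are $2^{O(N)}$ polynomials of degree at most $N$ in $N^2$ variables. By Warren's bound, in the version allowing zeros [21], $s\ge t$ polynomials of degree at most $D$ in $t$ variables have at most $(O(Ds/t))^t$ sign patterns. Here this is $2^{O(N^3)}$. ∎

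### C. Proof of Lemma 4

Use orthonormal coordinates on $U$, and write $u_j=\Gamma_ju$. For $Q\succ0$, put

$$M_j(Q)=(I+\lambda^{-1}\Gamma_jQ^{-1}\Gamma_j^T)^{-1}.$$

The map $Q\mapsto\delta I+\sum_{j\in H}\Gamma_j^TM_j(Q)\Gamma_j$ is continuous, monotone and bounded. Its iterates starting at $\delta I$ therefore increase to a fixed point $Q$. Take $M_j=M_j(Q)$, and let $A_j=Q^{-1/2}\Gamma_j^TM_j\Gamma_jQ^{-1/2}$. Then $\sum_jA_j\preceq I$.

A singular value $s$ of $\Gamma_jQ^{-1/2}$ gives the eigenvalue $\lambda s^2/(\lambda+s^2)$ of $A_j$ and the eigenvalue $s^2/(\lambda+s^2)$ of $I-M_j$. Thus $A_j\preceq\lambda I$ and $\operatorname{tr}(I-M_j)=\operatorname{tr}A_j/\lambda$. This proves the first two claims.

Let $D=\sum_{j\in H}(\mathbf 1_Z(j)/\rho-1)A_j$. Pairwise independence gives

$$\mathbb E\operatorname{tr}D^2\le\rho^{-1}\sum_j\operatorname{tr}A_j^2\le\lambda r/\rho.$$

At most $4\operatorname{tr}D^2$ eigenvalues of $D$ exceed $1/2$ in absolute value. Inequality (4) holds whenever $Q^{1/2}u$ lies in the span of the remaining eigenvectors. ∎

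### D. Proof of Lemma 6

Fix a receiver and a tree directed into it that contains all the sources. Let source $j$ send $A_jx_j$, and let every relay add the signals of its predecessors in the tree. This realizes any prescribed matrix $[A_1\ \cdots\ A_N]$ at that receiver. Time-sharing among the receivers proves (b).

The same construction shows that, for $T=2k$, each $2k\times2k$ minor at each receiver is a nonzero polynomial in the coding coefficients. Generic coefficients make all these minors nonzero, which proves (a).

For (c), each node sends the indices and values of the $k$ entries of largest magnitude that it knows, discarding duplicates and breaking ties by index. ∎

### E. Amplification Along a Tree

Theorems 7 and 8 share a deterministic step. Consider the tree with leaves $b\in[d]^L$. A vertex at level $\ell$ is a string $v=(b_{\ell+1},\dots,b_L)$. For $\ell\ge1$, its inputs are $v_a=(a,b_{\ell+1},\dots,b_L)$, $a\in[d]$.

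Suppose each vertex is assigned a relay, possibly with repetitions. Leaves hear sources, and every other vertex hears exactly the relays of its inputs. Take $n=1$ and fix a linear code.

Let $\mathcal F_0$ be the list of singletons of $[d]$. Let $\mathcal F_1$ be a $(K,\kappa,\zeta)$-amplifying list, with $\kappa\ge1$. Suppose we are given classes of sources $X_{s,\ell}$ and numbers $p_{s,\ell}>0$, for $s\in\{0,1\}$ and $0\le\ell\le L$, such that:

- $X_{0,0}=X_{1,0}$ and $p_{0,0}=p_{1,0}$;
- for $\ell\ge1$, the class $X_{s,\ell}$ is partitioned into subclasses $X_{s,\ell,R}$, $R\in\mathcal F_s$;
- a source in $X_{s,\ell,R}$ is heard only by leaves with $b_\ell\in R$.

Put $p_{s,\ell,R}=p_{s,\ell}/|\mathcal F_s|$. For each class or subclass, define

$$F_*(u)=\frac1{Np_*}\sum_{j\in X_*}\phi(u_j).$$

Call the tree *balanced* if the following two conditions hold.

**(B1)** $0.9\le|X_{s,\ell}|/(Np_{s,\ell})\le1.1$ for all $s,\ell$.

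**(B2)** For every vertex $v$ at a level $\ell\ge1$, every $s$, and every $R\in\mathcal F_s$, inequality (3) holds with

$$U=\sum_{a\in R}V_{v_a},\qquad (X,p)=(X_{s,\ell,R},\,p_{s,\ell,R}),\qquad (Y,p')=(X_{s,\ell-1},\,p_{s,\ell-1}).$$

**Lemma 10.** Suppose the tree is balanced and $\zeta\le1/(400L\kappa^L)$. Let $P$ be the orthogonal projection onto the row space of the root. Then at least $0.8Np_{0,L}$ sources in $X_{0,L}$ satisfy

$$\|Pe_j\|<11(\sqrt\kappa/K)^L.$$

*Proof.* We show by induction that, for every vertex $v$ at level $\ell$ and every $w\in V_v$,

$$F_{0,\ell}(w)\le\kappa^\ell\big(F_{1,\ell}(w/K^\ell)+4\ell\zeta\big). \tag{6}$$

At level zero this is an equality. For $\ell\ge1$, write $w=\sum_aw^a$ with $w^a\in V_{v_a}$, and put $w^R=\sum_{a\in R}w^a$. On $X_{s,\ell,R}$ we have $w=w^R$. Hence $F_{s,\ell}(w)=\operatorname{avg}_RF_{s,\ell,R}(w^R)$. By (B2) and (5),

$$\Big|F_{s,\ell}(w)-\operatorname*{avg}_{R\in\mathcal F_s}F_{s,\ell-1}(w^R)\Big|\le\zeta, \tag{7}$$

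and the same holds for every multiple of $w$.

Inequality (7) with $s=0$ and the induction hypothesis give

$$F_{0,\ell}(w)\le\zeta+\kappa^{\ell-1}\Big(\operatorname*{avg}_aF_{1,\ell-1}(w^a/K^{\ell-1})+4(\ell-1)\zeta\Big).$$

Next, apply (2) at each source of $X_{1,\ell-1}$. Using (B1), and then (7) with $s=1$, we obtain

$$\begin{aligned}\operatorname*{avg}_aF_{1,\ell-1}(w^a/K^{\ell-1})&\le\kappa\operatorname*{avg}_{R\in\mathcal F_1}F_{1,\ell-1}(w^R/K^\ell)+2\zeta\\&\le\kappa\big(F_{1,\ell}(w/K^\ell)+3\zeta\big).\end{aligned}$$

These two bounds prove (6).

Now put $t=11(\sqrt\kappa/K)^L$. Apply (6) at the root to $w=Pg/t$, where $g$ is a standard Gaussian vector. The coordinate $(Pg)_j$ has variance $\|Pe_j\|^2\le1$. Therefore

$$\mathbb EF_{0,L}(w)\le\frac{1.1\,\kappa^L}{(tK^L)^2}+0.01\le0.02 .$$

If $\|Pe_j\|\ge t$, then $\mathbb E\phi(w_j)\ge\Pr(|g_1|\ge1)>0.3$. So fewer than $0.1Np_{0,L}$ sources of $X_{0,L}$ have $\|Pe_j\|\ge t$, and (B1) finishes the proof. ∎

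The vector $h=Pe_j$ produces the same output at the root as $e_j$. Also, $\|Pe_j\|$ is the distance from $e_j$ to the kernel at the root, and $\|h\|_1\le\sqrt N\|Pe_j\|$.

### F. Proof of Theorem 7

Let $L=\lfloor c_0(N/T)^{1/13}\rfloor$, for a small absolute constant $c_0$. If $L=0$, the distance bound is trivial for large $C$. Otherwise put $\zeta=1/(400L)$, and take $d=O(L^3)$ and $\mathcal F_1$ from Lemma 2(a).

*The network.* Layer $0$ has one relay for each subset of the sources, which hears that subset. For $1\le\ell\le L$, layer $\ell$ has one relay for each $d$-tuple of relays in layer $\ell-1$, which hears that tuple. Each relay in layer $L$ that is reached by all the sources feeds its own receiver.

Any assignment of sets of sources to the leaves $[d]^L$ thus specifies a tree of relays. The relay at a vertex is determined by the sets at the leaves below it.

*A random tree.* Fix a code. Place the sources in classes independently, with $p_{0,L}=3/4$ and probability $1/(8L)$ for each of the other $2L$ classes. A source in $X_{s,\ell}$ draws independent uniform $R_1,\dots,R_\ell\in\mathcal F_s$ and joins $X_{s,\ell,R_\ell}$ if $\ell\ge1$. It is heard by the leaves in

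$$R_1\times\dots\times R_\ell\times[d]^{L-\ell}.$$

These sets are nonempty, so the root feeds a receiver.

Fix a triple $(v,s,R)$, with $U,X,Y,p,p'$ as in (B2). Define the *view* of a source to be the set of leaves that hear it and lie below some $v_a$ with $a\in R$. The views of all the sources determine $U$. The view has the same distribution for a source in $X$ as for a source in $Y$. In both cases it is

$$R_1\times\dots\times R_{\ell-1}\times R\times\{v\},$$

with independent uniform $R_i\in\mathcal F_s$.

Condition on all the views and on the set $X\cup Y$. Then $U$ is fixed, while the members of $X\cup Y$ belong to $X$ independently with probability $p/(p+p')$. We have $pp'=\Omega(L^{-7})$. By Lemma 3 with $r=dT+1$, this instance of (B2) fails with probability at most

$$\exp\Big(O\big(L^3T\log(eN/T)\big)-\Omega(NL^{-9})\Big).$$

Since $N/(TL^{12})\ge c_0^{-12}(N/T)^{1/13}$, the negative term exceeds any fixed multiple of the positive one when $c_0$ is small. There are only $\exp(O(L\log2L))$ triples. By Chernoff's bound, (B1) fails with probability $O(L)e^{-\Omega(N/L)}$. So the tree is balanced with positive probability.

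Lemma 10 now gives $0.6N$ sources within distance $11\cdot2^{-L}$ of the kernel. These sources are $(11\sqrt N\,2^{-L})$-masked, which proves both assertions. ∎

### G. Proof of Theorem 8

To reduce the size, we hide each random choice from exactly the relays that must not depend on it. This is the device of the number-on-the-forehead model [22].

Put $\kappa=192$, $A'=4A+4$ and $L=\lceil A'\log N/\log d\rceil$. Choose the constant $d\ge\kappa^2$ so large that $(64\kappa^2)^L\le N^{\epsilon/4}$ for large $N$. Take $\mathcal F_1$ from Lemma 2(b), and set

$$T=\lfloor N^{1-\epsilon}\rfloor,\qquad\zeta=\frac1{400L\kappa^L},\qquad\mu=N^{-A'-1},\qquad M=\lceil N^{A'+5}\rceil .$$

*The network.* Let $\mathcal I$ be the set of triples $\iota=(\ell,s,R)$ with $1\le\ell\le L$, $s\in\{0,1\}$ and $R\in\mathcal F_s$. Then $|\mathcal I|=O(\log N)$. Draw a table of independent bits $\omega(j,\iota,i)$, for $j\in[N]$, $\iota\in\mathcal I$ and $i\in[M]$. Each bit equals one with probability $\theta_s=1/(4|\mathcal F_s|)$.

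A *seed* $z\in[M]^{\mathcal I}$ gives source $j$ the bits $\omega(j,\iota,z_\iota)$. Under this seed, leaf $b$ hears $j$ if and only if $b_\ell\in R$ for every triple $(\ell,s,R)$ whose bit is one.

Say that a vertex $v=(b_{\ell+1},\dots,b_L)$ *ignores* $(\ell',s,R)$ if $\ell'>\ell$ and $b_{\ell'}\in R$. The set heard by a leaf does not depend on the seed coordinates that it ignores. Also, each input of $v$ ignores everything that $v$ does. We may therefore create one relay for each pair consisting of a vertex and a seed with the ignored coordinates erased, and connect these relays as in the tree.

For each seed, add a last relay that hears the root and all the sources that do not reach the root. This relay feeds a receiver. The network is connected and has $N+O(d^LM^{|\mathcal I|})=N^{O(\log N)}$ nodes.

*The classes.* Fix a seed. Let $X_{s,\ell}$ consist of the sources that have exactly one nonzero bit at each of the levels $1,\dots,\ell$, all of kind $s$, and no nonzero bit at higher levels. The nonzero bit at level $\ell$ determines the subclass. Let $p_{s,\ell}$ be the probability of this event.

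At a given level, all bits vanish with probability at least $1/2$. With probability at least $1/8$, there is exactly one nonzero bit and it is of kind $s$. Thus $p_{s,\ell}\ge8^{-L}$. By Chernoff's bound, (B1) holds for all seeds simultaneously with probability $1-o(1)$.

*Choosing the table.* Fix $\iota=(\ell,s,R)$ and the other seed coordinates $z_{-\iota}$. Condition on the table entries of all triples other than $\iota$. With $X,Y,p,p'$ as in (B2), the set $X\cup Y$ is now fixed. The $M$ values of $z_\iota$ give $M$ independent splits of it, each with $\Pr(j\in X)=\theta_s=p/(p+p')$.

We have $\zeta^2pp'\ge N^{-\epsilon/3}$ for large $N$. By Lemma 3, for a fixed subspace $U$ of dimension at most $dT$, each split violates (3) with probability at most $\xi=\exp(-N^{1-\epsilon/2})$. So more than $\mu M$ splits violate it with probability at most

$$(e\xi/\mu)^{\mu M}\le e^{-N^4}.$$

Take a union bound over the $2^{O(N^3)}$ families $\mathcal J(U)$ and over all $(\iota,z_{-\iota})$. We obtain a table for which (B1) always holds and which has the following property. For *every* $\iota$, $z_{-\iota}$ and $U$ with $\dim U\le dT$, inequality (3) fails for at most a fraction $\mu$ of the values of $z_\iota$. Fix this table.

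*Conclusion.* Given a code, draw a uniform seed. In an instance $(v,s,R)$ of (B2), every input $v_a$ with $a\in R$ ignores $\iota=(\ell,s,R)$. Hence $U$ depends only on $z_{-\iota}$, and the instance fails with probability at most $\mu$. There are $O(N^{A'})$ instances, so some seed gives a balanced tree.

Lemma 10 yields at least $0.8N8^{-L}\ge N^{1-\epsilon}$ sources $j\in X_{0,L}$ with

$$\|Pe_j\|_1\le11\sqrt N\,d^{-L/4}\le N^{-A}.$$

Both $e_j$ and $Pe_j$ are supported on sources that reach the root, and they give the same output there. They therefore give the same output at the receiver. ∎

### H. Proof of Theorem 9

*The network.* Let $\mathbb K=\mathbb F_{q^2}$, and identify the sources with the points of $\mathbb K^9$. Let $\mathcal P\subset\mathbb F_q^3$ contain one nonzero vector from each line through the origin, so $|\mathcal P|=q^2+q+1$.

For each affine function $f:\mathbb K^9\to\mathbb K$, a first-layer relay hears the zeros of $f$. For each affine map $\pi:\mathbb K^9\to\mathbb K^3$, a second-layer relay hears the relays $a\cdot\pi$, $a\in\mathcal P$, and feeds one receiver. There are $O(q^{60})=O(N^{10/3})$ nodes.

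The overlaps are those of the lines of a Baer subplane. Fix $\pi$. For $a,y\in\mathcal P$, write $a\perp y$ if $a\cdot y=0$, and put

$$H_a=\{j:a\cdot\pi(j)=0\},\qquad J_y=\pi^{-1}(\mathbb Ky),\qquad Z=\pi^{-1}(0).$$

Let $B$ be the disjoint union of the sets $J_y\setminus Z$, and let $W$ be the complement of $B\cup Z$.

Expanding $\pi(j)$ in a basis of $\mathbb K$ over $\mathbb F_q$ gives two vectors of $\mathbb F_q^3$, and $j\in H_a$ exactly when $a$ is orthogonal to both. Their span has dimension $0$, $1$ or $2$, and accordingly:

- a source in $Z$ lies in every $H_a$;
- a source in $J_y\setminus Z$ lies in $H_a$ exactly when $a\perp y$;
- a source $j\in W$ lies in exactly one set $H_{a(j)}$.

In particular, the network is connected.

Each $a$ is orthogonal to $q+1$ vectors $y$, and two distinct vectors $a$ share exactly one. So, for any real vectors $z_a$,

$$\sum_y\Big\|\sum_{a\perp y}z_a\Big\|^2=q\sum_a\|z_a\|^2+\Big\|\sum_az_a\Big\|^2. \tag{8}$$

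This identity is what limits cancellation.

*Setup.* Fix a code and draw $\pi$ uniformly. All asymptotics below are as $q\to\infty$, uniformly in $n$ and in the code. Let $V$ be the row space of the receiver, let $V_a$ be that of relay $a\cdot\pi$, and put $U_y=\sum_{a\perp y}V_a$.

For each $\pi$, fix linear maps $w\mapsto w^a\in V_a$ on $V$ with $\sum_aw^a=w$. Put $u^y=\sum_{a\perp y}w^a$. Since there are finitely many $\pi$, we can choose one $\delta>0$ such that always

$$\delta\Big(\sum_a\|w^a\|^2+\sum_y\|u^y\|^2\Big)\le q^{-2}\|w\|^2 .$$

Define a Euclidean norm on $V$ by $\nu(w)^2=\|w_B\|^2+q^{-2}\|w\|^2$.

A random affine function takes pairwise independent uniform values. Therefore, given the functions $a\cdot\pi$ with $a\perp y$, both $U_y$ and $J_y$ are fixed, and $Z$ is a pairwise independent sample of $J_y$ at rate $q^{-2}$. Likewise, given one function $a\cdot\pi$, both $V_a$ and $H_a$ are fixed, and $Z$ is a pairwise independent sample of $H_a$ at rate $q^{-4}$.

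**Step 1 (from $B$ to $Z$).** Apply Lemma 4 to $(U_y,J_y)$ with $\lambda_1=q^{-25/4}$ and $r=(q+1)qn$. Call the resulting matrices $M_j^y$ and the form $Q_y$. Restrict $w$ to a subspace on which (4) holds for every $u^y$. The expected codimension is $O(q^2\cdot\lambda_1q^2n\cdot q^2)=o(n)$.

Write $\Sigma_y=\sum_{j\in Z}(u^y_j)^TM_j^yu_j^y$. Since $u^y=w$ on $J_y\setminus Z$, inequality (4) gives

$$\Sigma_y\le\tfrac32q^{-2}Q_y(u^y)\le\tfrac32q^{-2}\big(\delta\|u^y\|^2+\|w_{J_y\setminus Z}\|^2+\Sigma_y\big).$$

Rearranging and summing, we get $\sum_y\Sigma_y\le3q^{-2}\big(\|w_B\|^2+\delta\sum_y\|u^y\|^2\big)$.

For $j\in Z$, let $E_j\subseteq\mathbb R^n$ be the sum, over $y$, of the eigenspaces of $M_j^y$ with eigenvalues below $1/2$. Then $\dim E_j\le2\sum_y\operatorname{tr}(I-M_j^y)$. Hence $D=\sum_{j\in Z}\dim E_j$ satisfies

$$\mathbb ED=O(q^2\cdot q^{-2}\cdot q^2n/\lambda_1)=O(q^{33/4}n).$$

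Let $\Pi_j$ be the projection onto $E_j^\perp$. We have $\Pi_j\preceq2M_j^y$ for every $y$. Applying (8) to $z_a=\Pi_jw_j^a$ gives

$$\sum_a\sum_{j\in Z}\|\Pi_jw_j^a\|^2\le6q^{-3}\Big(\|w_B\|^2+\delta\sum_y\|u^y\|^2\Big). \tag{9}$$

**Step 2 (from $Z$ to $W$).** Apply Lemma 4 to $(V_a,H_a)$ with $\lambda_2=q^{-29/2}$ and $r=qn$, obtaining $\tilde M_j^a$ and $\tilde Q_a$. After a further restriction of $w$, of expected codimension $O(q^7\lambda_2n)=o(n)$, we have for every $a$

$$\sum_{j\in Z}(w_j^a)^T\tilde M_j^aw_j^a\ge q^{-4}\Big(\tfrac12\tilde Q_a(w^a)-\delta\|w^a\|^2\Big). \tag{10}$$

We must account for the spaces $E_j$. Let $P_j^a$ be the projection onto $(\tilde M_j^a)^{1/2}E_j$. The map $(I-P_j^a)(\tilde M_j^a)^{1/2}$ is a contraction that vanishes on $E_j$. Thus, for $z\in\mathbb R^n$,

$$z^T\tilde M_j^az\le\|\Pi_jz\|^2+\|P_j^a(\tilde M_j^a)^{1/2}z\|^2. \tag{11}$$

On $V_a$, the form $u\mapsto\|P_j^a(\tilde M_j^a)^{1/2}u_j\|^2$ has rank at most $\dim E_j$ and is bounded by $\lambda_2\tilde Q_a$. Its sum over $j\in Z$ therefore has trace at most $\lambda_2D$ relative to $\tilde Q_a$. So this sum is at most $\frac14q^{-4}\tilde Q_a$ on a subspace of codimension at most $4q^4\lambda_2D$. Requiring each $w^a$ to lie in its subspace costs expected codimension

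$$O(q^6\lambda_2q^{33/4}n)=O(q^{-1/4}n).$$

Let $V'\subseteq V$ be the subspace left after all these restrictions. For $w\in V'$, inequalities (9)–(11) give

$$\sum_a\tilde Q_a(w^a)\le24q\Big(\|w_B\|^2+\delta\sum_y\|u^y\|^2\Big)+4\delta\sum_a\|w^a\|^2\le24q\,\nu(w)^2 .$$

For $j\in W$, we have $w_j=w_j^{a(j)}$. Writing $M_j=\tilde M_j^{a(j)}$, we conclude that

$$\sum_{j\in W}w_j^TM_jw_j\le24q\,\nu(w)^2\qquad(w\in V'). \tag{12}$$

By Markov's inequality, $V'$ has codimension at most $n/8$ with probability $1-o(1)$. Also, $\pi$ is surjective with probability $1-o(1)$. In that case $|B|\le2N/q^2$ and $|W|=(1-o(1))N$. Fix any $\pi$ with both properties.

**Step 3 (masking).** Relative to $\nu^2$ on $V'$, the traces of the forms $w_j^TM_jw_j$ in (12) sum to at most $24qT$. So all but $N/10$ of these traces are at most $240qT/N$. In addition,

$$\sum_{j\in W}\operatorname{tr}(I-M_j)=O(q^3n/\lambda_2)=o(Nn).$$

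Hence at least $N/2$ sources $j\in W$ have trace at most $240qT/N$ and also satisfy $\operatorname{tr}(I-M_j)\le n/8$. Fix one of them.

By the trace bound, there is a subspace $V''\subseteq V'$, of codimension at most $n/4$ in $V$, on which

$$w_j^TM_jw_j\le\frac{1920\,qT}{Nn}\,\nu(w)^2 .$$

The eigenvectors of $M_j$ with eigenvalues at least $1/2$ span a space of dimension at least $3n/4$. Within that space, require $x_j$ to satisfy $\langle x_j,w_j\rangle=0$ for every $w$ in the $\nu$-orthogonal complement of $V''$ in $V$. This leaves a subspace of dimension at least $n/2$, on which

$$\langle x_j,w_j\rangle^2\le\frac{3840\,qT}{Nn}\,\|x_j\|^2\,\nu(w)^2\qquad\text{for all }w\in V .$$

Take $x_j$ to be an extreme point of the intersection of this subspace with $[-1,1]^n$. At least $n/2$ of its coordinates are $\pm1$, so $\|x_j\|_1\ge n/2$, while $\|x_j\|^2\le n$. Extend $x_j$ by zeros to an input $x$. Since $\nu(w)^2\le3Nnq^{-2}\|w\|_\infty^2$, we obtain

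$$|\langle x,w\rangle|\le220\sqrt{\frac T{qn}}\;\|x\|_1\|w\|_\infty\qquad(w\in V).$$

By the Hahn–Banach theorem, there is $h$ with $\|h\|_1\le\eta\|x\|_1$ and $\langle h,w\rangle=\langle x,w\rangle$ for all $w\in V$. Since $V$ is the row space of $G$, this says $Gh=Gx$. ∎

## V. Conclusions

We asked whether a sufficient min-cut always allows a linear network code to act as a compressive sensing matrix at every receiver. For directed acyclic networks and sparsity in the standard basis, it does not. Although length $2k$ determines exactly $k$-sparse data, each of stable recovery, $\ell_1$ recovery and the RE condition can require:

- length $\Omega(N/\log^{13}N)$ for $k=1$, on networks of unrestricted size;
- length greater than $N^{1-\epsilon}$ for $k=1$, on networks of quasi-polynomial size;
- length $\Omega(kN^{1/18})$ for every block length $n\ge k$, on an explicit network of polynomial size.

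We do not know whether a nearly linear loss occurs on networks of polynomial size, or whether it persists per sample for arbitrarily long blocks.
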